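# Robust Memorization with ReLU Neural Networks: The Complexity of Every Fixed Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust memorization requires a neural network to classify correctly a whole cube around each point of a finite dataset. Both robust and ordinary memorization are NP-hard for certain small networks, so NP-hardness does not show when robustness adds difficulty. In this paper, we determine the complexity of both problems for every fixed fully connected ReLU architecture. Both are in P if all hidden layers have one neuron, and both are NP-complete for the other architectures whose first hidden layer has one neuron. For all remaining architectures, of any depth and width, memorization is NP-complete, while robust memorization and optimal robust memorization are ∃ℝ-complete. For these architectures, robust weights may need exponentially many bits. Finally, when the width of a network with one hidden layer is part of the input, robust memorization is $\Sigma_2^p$-hard, although memorization stays in NP.

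## 1 INTRODUCTION

A network $\mathcal F:\mathbb R^n\to\mathbb R$ is a *memorization* of a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^n\times\{-1,1\}$ if $\mathcal F(x_i)$ has sign $y_i$ for all $i$. It is a *robust memorization with budget* $\mu$ if it has sign $y_i$ whenever $\|x-x_i\|_\infty\le\mu$. The budget must be less than $\lambda_{\mathcal D}/2$, where $\lambda_{\mathcal D}$ is the least distance between points with different labels. Following Yu et al. (2024), an architecture is an *optimal robust memorization* of $\mathcal D$ if it achieves every budget below this limit.

Yu et al. (2024) proved that robust memorization with two hidden neurons is NP-hard. They raised the extension to general architectures as a challenging problem, and observed that their theorem and the hardness of ordinary memorization do not follow from one another. This suggests a sharper question: *for which architectures is robust memorization harder than memorization?* We divide it into three parts.

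**Question Q1**: Fix the number and the widths of the hidden layers, and let the data have arbitrary dimension. What is the complexity of each problem?

**Theorem 1.1** (Informal). *For fixed hidden widths $k_1,\dots,k_D$, the complexity is as follows.*

| Architecture | Memorization | Robust and optimal robust memorization |
|---|---|---|
| all $k_l=1$ | P | P |
| $k_1=1$, some $k_l\ge2$ | NP-complete | NP-complete |
| $k_1\ge2$ | NP-complete | ∃ℝ-complete |

Thus, unless $\mathrm{NP}=\exists\mathbb R$, robustness makes the problem harder exactly when the first hidden layer has at least two neurons.

The obstacle for general architectures is that spare neurons can defeat a gadget designed for a small network. We avoid describing what a deep network can compute. Instead, we choose a network whose decision boundary is as complicated as the architecture permits, and use data to force every solution to imitate it. No capacity is then left, and a gadget can be placed at one corner of the boundary.

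**Question Q2**: Is there a cost of robustness that can be proved without a complexity assumption?

**Theorem 1.2** (Informal). *For every architecture with $k_1\ge2$, there are datasets of $O(n)$ points in $\mathbb Q^n$, of polynomial bit length, for which budget $1$ is achievable but only with weights of $2^{\Omega(n)}$ bits. Budget $1/2$ is achievable with polynomially many bits.*

**Question Q3**: The robustness of a network with a fixed architecture can be verified in polynomial time. Does a further difficulty appear when the width grows?

**Theorem 1.3** (Informal). *For one hidden layer whose width is part of the input, robust memorization is $\Sigma_2^p$-hard.*

Memorization is in NP in this setting. Hence robust memorization does not reduce to it unless the polynomial hierarchy collapses.

## 2 RELATED WORK

**Robust Memorization.** The size of robust networks was studied by Li et al. (2022), Yu et al. (2024), Egosi et al. (2025) and Kim et al. (2025). The result closest to this paper is the NP-hardness theorem of Yu et al. (2024). Awasthi et al. (2019) proved hardness of robust learning for quadratic threshold functions. Marro & Lombardi (2023) proved $\Sigma_2^p$-completeness of a robust training problem whose instance supplies a parametrized network and a predicate specifying the valid parameters. In Theorem 1.3, the network is fully connected and all parameters are free, so the data alone must create the hardness.

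**Complexity of Memorization.** Megiddo (1988) and Blum & Rivest (1992) proved NP-completeness of separation by two hyperplanes. Hammer (1998) and DasGupta & Hammer (2005) treated fixed multilayer *threshold* networks. We borrow from this line of work the idea of using up hyperplanes with close points of opposite labels. The decision boundary of a threshold network lies in the hyperplanes of its first layer. This fails for ReLU networks, and our extremal argument takes its place. For shallow ReLU networks, see Arora et al. (2018) and Boob et al. (2022). Myrisiotis (2026) gives polynomial-time training when both the architecture and the input dimension are fixed.

**Existential Theory of the Reals.** Abrahamsen et al. (2021) and Bertschinger et al. (2023) proved ∃ℝ-completeness of training for networks with several outputs and a growing number of neurons. Theorem 1.1 concerns one output and a constant number of neurons. Our encoding of products by parallel vectors is in the tradition of Mnëv (1988). Replacing equations by inequalities with doubly exponentially small slack is a standard device (Schaefer & Štefankovič, 2017).

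## 3 PRELIMINARIES

All distances are in the $L_\infty$ norm. A *unit cube* is a closed ball of radius $1$. We write $\sigma(t)=\max(t,0)$, $e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. The coefficients of an affine function include its constant term.

**Definition 3.1.** For $\mathbf k=(k_1,\dots,k_D)$, let $\mathbf H_{\mathbf k}$ be the set of fully connected ReLU networks with hidden widths $k_1,\dots,k_D$, one affine output, real parameters and any input dimension.

The set $\mathbf H_{\mathbf k}$ is closed under affine maps of the input and of the output. Its networks have at most $P=2^{k_1+\dots+k_D}$ activation patterns, and hence at most $P$ affine pieces.

**Definition 3.2.** The input is a rational dataset $\mathcal D$ containing both labels. The problem $\mathrm{Mem}_{\mathbf k}$ asks whether $\mathbf H_{\mathbf k}$ contains a memorization of $\mathcal D$. The problem $\mathrm{RobM}_{\mathbf k}$ asks for a robust memorization with a given rational budget $\mu>0$. The problem $\mathrm{OptM}_{\mathbf k}$ asks whether $\lambda_{\mathcal D}>0$ and there is one for every $\mu<\lambda_{\mathcal D}/2$.

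**Definition 3.3.** A network is *generic* if, for some finite hyperplane arrangement, it is affine and not identically zero on every relatively open face.

All but finitely many output biases give a generic network. The conditions above are strict inequalities on compact sets, so a solution can always be taken generic and rational.

The class ∃ℝ consists of the problems reducible in polynomial time to existential sentences over the reals. It contains NP. We use three known facts.

- **(F1)** It is ∃ℝ-complete to decide whether equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ have a solution with all variables in $[1/2,2]$ (Abrahamsen et al., 2022).
- **(F2)** First-order sentences over the reals with a bounded number of variables and densely encoded polynomials are decidable in polynomial time (Basu et al., 2006, Chapter 14).
- **(F3)** Let $S\subset(0,\infty)$ be defined by an existential formula of bounded degree and length $b$. There is an integer $r=\mathrm{poly}(b)\ge1$ such that $\inf S=0$ whenever $S$ contains a number at most $2^{-2^r}$.

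For (F3), quantifier elimination describes $S$ by integer polynomials with coefficients of $2^{\mathrm{poly}(b)}$ bits (Basu et al., 2006, Theorem 14.16). A positive infimum is a root of one of them, and Cauchy's root bound applies.

## 4 ROBUST MEMORIZATION WITH A FIXED ARCHITECTURE

In this section, constants may depend on $\mathbf k$. Theorem 1.1 follows from Theorems 4.2 and 4.4, and Theorem 1.2 follows from Theorem 4.3.

### 4.1 FORCING A NETWORK TO BE A WEDGE

The following proposition is our main tool. It makes an arbitrary architecture behave on a large box like an intersection of two halfspaces.

**Proposition 4.1.** *Let $k_1\ge2$. There is a constant $d\ge2$ such that, given integers $m,h\ge1$, one can compute in time $\mathrm{poly}(m,\log h)$ integers $B\ge2(m+1)h^2$ and $R\ge10(B+2)$ and a dataset $\mathcal P$ of $O(m)$ points in $\mathbb R^{d+m}$ with the following properties. Write points as $(x_1,\dots,x_d,z)$, and put $Q=[-R/2,R/2]^d\times[-h,h]^m$.*

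**(1)** *Let $f-x_1$ and $g-x_2$ be affine functions of $z$ with coefficients in $[-h,h]$. Then some $\mathcal F\in\mathbf H_{\mathbf k}$ equals $\min(f,g)$ on $Q$ and robustly memorizes $\mathcal P$ with budget $1$. For rational $f,g$, it is computable in polynomial time.*

**(2)** *Let a generic rational $\mathcal F\in\mathbf H_{\mathbf k}$ memorize $\mathcal P$. Then there are multiples $f,g$ of affine pieces of $\mathcal F$ with $\partial f/\partial x_1=\partial g/\partial x_2=1$ such that, on $Q$, we have $|f-x_1|,|g-x_2|\le B$, and $\min(f,g)$ has the sign of $\mathcal F$ wherever $\mathcal F\ne0$.*

**Proof Sketch.** Choose a network that maximizes the number of linearly independent sets of boundary hyperplanes. Close pairs of points force any memorization to have a nearby copy of each hyperplane. By maximality, it has no other hyperplane, and hyperplanes that meet at a corner still meet. Hence the corner survives. The proof is in Appendix B.1. ∎

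### 4.2 ARCHITECTURES FOR WHICH ROBUSTNESS IS HARDER

**Theorem 4.2.** *If $k_1\ge2$, then $\mathrm{RobM}_{\mathbf k}$ and $\mathrm{OptM}_{\mathbf k}$ are ∃ℝ-complete.*

**Proof Sketch.** Cubes along the two sides of the wedge impose linear inequalities on the coefficients of $f$ and $g$. A cube with an edge passing the corner imposes an inequality on a $2\times2$ determinant. These constraints encode addition and multiplication. The proof is in Appendix B.2. ∎

The same construction gives the next result, proved in Appendix B.3.

**Theorem 4.3.** *Let $k_1\ge2$. For each $r\ge1$, there is a dataset with size and dimension $O(r)$ and bit length $\mathrm{poly}(r)$ that has rational robust memorizations in $\mathbf H_{\mathbf k}$ with budget $1$, each of which has a parameter of $\Omega(2^r)$ bits. For budget $1/2$, $\mathrm{poly}(r)$ bits suffice.*

### 4.3 THE REMAINING CASES

**Theorem 4.4.** *If all $k_l=1$, the three problems are in P. Otherwise $\mathrm{Mem}_{\mathbf k}$ is NP-complete, and so are $\mathrm{RobM}_{\mathbf k}$ and $\mathrm{OptM}_{\mathbf k}$ if $k_1=1$.*

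**Proof Sketch.** After a combinatorial guess, the constraints are linear in all but a constant number of unknowns. This remains true for cubes when $k_1=1$, because the first layer maps a cube to an interval. The proof, including hardness, is in Appendix B.4. ∎

## 5 ROBUST MEMORIZATION WITH GROWING WIDTH

Suppose that there is one hidden layer and that its width $k$ is given in unary. Memorization is in NP: scale the output weights to $0$ or $\pm1$, guess them and the activation patterns, and solve a linear program (Arora et al., 2018). Robust memorization is ∃ℝ-hard by Theorem 4.2. It is also hard for the second level of the polynomial hierarchy.

**Theorem 5.1.** *Given $\mathcal D$ and $k$, it is $\Sigma_2^p$-hard to decide whether $\mathbf H_{(k)}$ contains a robust memorization of $\mathcal D$ with budget $1$.*

**Proof Sketch.** The data determine the network approximately on several coordinate subspaces. These restrictions fit together in one way for each Boolean vector $w$, which supplies an existential quantifier. One more cube supplies a universal quantifier. The proof is in Appendix C. ∎

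## 6 CONCLUSION

We have classified memorization, robust memorization and optimal robust memorization for all fixed fully connected ReLU architectures. The width of the first hidden layer decides whether robustness raises the complexity from NP to ∃ℝ. Growing width also brings $\Sigma_2^p$-hardness.

**Problems for further study.** For growing width, we prove two lower bounds but do not determine the exact complexity class. Our results concern the $L_\infty$ norm and data with polynomially many bits. It would be interesting to classify all architectures for other norms and for data of bounded precision.

## A PRELIMINARY RESULTS ABOUT DECISION BOUNDARIES

**Lemma A.1.** *Let the kernel of a rational matrix $A$ be spanned by a rational vector $a$ with $a_j\ne0$, and let $A,a$ have bit length at most $b$. There is $C=2^{\mathrm{poly}(b)}$, depending only on $b$, such that $\|c\|_\infty=1$ and $\|Ac\|_\infty\le\epsilon\le1/C$ imply*
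$$c_j\ne0\quad\text{and}\quad\|(a_j/c_j)c-a\|_\infty\le C\epsilon .$$

*Proof.* The vector $e=c-(c_j/a_j)a$ satisfies $e_j=0$ and $Ae=Ac$. The columns of $A$ other than the $j$-th are independent, so Cramer's rule gives $\|e\|_\infty\le2^{\mathrm{poly}(b)}\epsilon$. When this is at most $1/2$, we have $|c_j/a_j|\ge1/(2\|a\|_\infty)$. Divide $e$ by $c_j/a_j$. □

In particular, suppose that rational points $p_1,\dots,p_n$ affinely span a hyperplane $\{\ell=0\}\subset\mathbb R^n$, and that a nonzero affine function has a zero within $\epsilon$ of each $p_i$. Taking the rows $(p_i,1)$ and enlarging $C$, a multiple of this function has coefficients within $C\epsilon$ of those of $\ell$.

**Definition A.2.** A hyperplane $\{\ell=0\}$ is a *wall* of $\mathcal F$ if $\mathcal F$ equals the nonconstant affine function $\ell$ near some point of it.

A network in $\mathbf H_{\mathbf k}$ has at most $P$ walls.

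**Lemma A.3.** *Let $\mathcal F:\mathbb R^n\to\mathbb R$ be generic.*

**(1)** *Every zero of $\mathcal F$ lies on a wall.*

**(2)** *If $\mathcal F$ has two nonparallel walls, then near some point $p$, either $\mathcal F$ or $-\mathcal F$ equals $\min(f,g)$, where $f,g$ are affine, vanish at $p$ and have independent gradients.*

*Proof.* (1) The network takes both signs on the face containing the zero. It therefore takes both signs on a full-dimensional face whose closure contains that face. The affine piece there defines the required wall.

(2) Let $Z$ be the zero set, and let $\Sigma$ be its intersection with the faces of codimension at least $2$. By genericity, $\Sigma$ is a finite union of polyhedra of dimension at most $n-3$.

Suppose that $\mathcal F$ is not affine near some $p\in Z\setminus\Sigma$. Then $p$ lies on a face of codimension $1$, with different pieces $f,g$ on its two sides. They agree and are nonconstant on that face, so their gradients are independent. Near $p$, the network is $\min(f,g)$ or $\max(f,g)$, as required.

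Otherwise $Z$ coincides with a hyperplane near every point of $Z\setminus\Sigma$. For a wall $H$, the points of $H\setminus\Sigma$ near which $Z$ coincides with $H$ form a nonempty, open and closed subset of the connected set $H\setminus\Sigma$. Hence they form all of it. Two nonparallel walls meet in dimension $n-2$, and thus at a point outside $\Sigma$. Near this point $Z$ coincides with each of them, a contradiction. □

## B PROOFS FOR SECTION 4

### B.1 PROOF OF PROPOSITION 4.1

**Step 1. An extremal network.** Let $\kappa(\mathcal F)$ count the sets of walls whose defining affine functions are linearly independent. Then $\kappa\le2^P$. Among generic rational networks in $\mathbf H_{\mathbf k}$ with two nonparallel walls, in all input dimensions, choose $\mathcal G:\mathbb R^d\to\mathbb R$ maximizing $\kappa$. This family is nonempty because it contains $\sigma(x_1)+\sigma(x_2)-1$. The network $\mathcal G$ is a constant of the construction.

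Apply Lemma A.3(2). Move $p$ slightly within $\{f=g=0\}$ to a rational point such that every wall through $p$ contains $\{f=g=0\}$. After a rational change of coordinates and a scaling of the output, the walls $\{\ell_j=0\}$, $1\le j\le M$, satisfy:

- $\mathcal G=\min(x_1,x_2)$ on $[-1,1]^d$, with $\ell_1=x_1$ and $\ell_2=x_2$;
- $\ell_1,\dots,\ell_{M_0}$ are linear combinations of $x_1,x_2$;
- $\ell_j$ has no zero in $[-1,1]^d$ for $j>M_0$.

Here each $\ell_j$ is an affine piece as in Definition A.2. Regard $\mathcal G$ as a function on $\mathbb R^n$, $n=d+m$, that ignores $z$.

**Step 2. The dataset.** For each $j$, choose $nP$ rational points $p_{ji}$ on $\{\ell_j=0\}$ with $z\in[-1,1]^m$, any $n$ of them affinely independent. Require $\mathcal G=\ell_j$ within a constant distance of each point. Points of polynomial bit length on a short arc of a moment curve have these properties.

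Choose a coordinate vector $\nu_j$ along which $\ell_j$ is nonconstant. Also choose a point $o_i\in(-1,1)^2\times\{0\}$ in each of the $2M_0$ open sectors cut out by $\ell_1,\dots,\ell_{M_0}$. Put
$$\Delta=2(m+1)h^2,\qquad\epsilon=C_0\Delta/R,$$
where the constant integer $C_0$ exceeds every $\|\nabla\ell_j\|_1/|\langle\nabla\ell_j,\nu_j\rangle|$.

Label the points $p_{ji}\pm\epsilon\nu_j$ and $o_i$ by the sign of $\mathcal G$, and multiply their first $d$ coordinates by $R$. This is $\mathcal P$.

Let the integer $C$ come from Lemma A.1 for all $n$-subsets of the points on each wall. It does not depend on $R$. Put $B=CC_0\Delta(n+1)h$. Every smallness condition below holds once $\epsilon\le2^{-\mathrm{poly}(m,\log h)}$. Choose $R\ge10(B+2)$ accordingly.

**Step 3. Proof of (1).** Take
$$\mathcal F=R\,\mathcal G(f/R,\,g/R,\,x_3/R,\dots,x_d/R).$$
On $Q$, the argument of $\mathcal G$ lies in $[-1,1]^d$, so $\mathcal F=\min(f,g)$. On a unit cube around a point of $\mathcal P$, the argument is within $\Delta/R$ of the first $d$ coordinates of the unscaled point. For small $\epsilon$, the choice of $C_0$ preserves the sign.

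**Step 4. Proof of (2).** Work in the unscaled coordinates. The network $\mathcal F$ has a zero between each pair $p_{ji}\pm\epsilon\nu_j$. By Lemma A.3(1) and the pigeonhole principle, for each $j$ one wall passes within $\epsilon$ of $n$ points $p_{ji}$. By Lemma A.1, it has an equation $\ell_j'=0$ with coefficients within $C\epsilon$ of those of $\ell_j$. We can require $\partial_1\ell_1'=\partial_2\ell_2'=1$.

For small $\epsilon$, independent sets of the $\ell_j$ remain independent, and $\ell_1',\ell_2'$ have independent gradients. Maximality gives $\kappa(\mathcal F)\le\kappa(\mathcal G)$. Therefore $\mathcal F$ has no other wall, and dependent sets remain dependent. In particular, $\ell'_1,\dots,\ell'_{M_0}$ lie in the span of $\ell_1',\ell_2'$, so they have exactly $2M_0$ strict sign patterns.

For small $\epsilon$, the points $o_i$ keep their sign patterns, and so realize all of them. Also, no $\ell_j'$ with $j>M_0$ vanishes on $\overline Q=[-1,1]^d\times[-2h,2h]^m$. Hence any $x\in\overline Q$ off the walls is joined to some $o_i$ by a segment meeting no wall, and
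$$\operatorname{sgn}\mathcal F(x)=\operatorname{sgn}\mathcal G(o_i)=\operatorname{sgn}\min(\ell_1'(x),\ell_2'(x)).$$
The function $\min(\ell'_1,\ell'_2)$ takes both signs near each of its zeros. So by continuity it has the sign of $\mathcal F$ at every interior point of $\overline Q$ where $\mathcal F\ne0$.

Return to the scaled coordinates and put $f=R\ell_1'$, $g=R\ell_2'$. On $Q$, they differ from $x_1,x_2$ by at most $RC\epsilon(n+1)h=B$. □

### B.2 PROOF OF THEOREM 4.2

**Membership.** Fix a data point and one of the $P$ activation patterns. The conditions that $x$ lies in the cube, is consistent with this pattern and satisfies $y_i\mathcal F(x)\le0$ are linear inequalities in $x$. By Farkas' lemma, their infeasibility is an existential condition of bounded degree in the parameters and $\mu$. Thus achievability of $\mu$ has an existential formula of polynomial length.

For $\mathrm{OptM}_{\mathbf k}$, apply (F3) to the set of $\eta\in(0,\lambda_{\mathcal D}/2)$ for which $\lambda_{\mathcal D}/2-\eta$ is achievable, and define $2^{-2^r}$ by repeated squaring.

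For hardness, call an assignment an *$\eta$-solution* of a system if it violates each constraint by at most $\eta$.

**Step 1. A system containing a small number.** Start with an instance of (F1), including its bounds. Add a variable with the equation $\xi_0=1$, and write inversions as $\xi\xi'=\xi_0$. By (F3) and compactness, there is a polynomially bounded $r$ such that a $2^{-2^r}$-solution implies an exact solution. Append variables in $[1/2,2]$ and the equations
$$t_0=5/4,\qquad t_j^2=t_j',\qquad t_{j+1}=t_j'-2t_j+2\qquad(0\le j<r).$$
Call the whole system $\Gamma$, and write $\xi_*=t_r$. The new equations have the solution $t_j=1+4^{-2^j}$.

An $\eta$-solution has $|t_{j+1}-1|\le|t_j-1|^2+2\eta$. For $\eta\le1/50$, induction gives
$$|\xi_*-1|\le4^{-2^r}+6\eta.\tag{1}$$

**Step 2. Products as determinants.** Number the product equations $\xi_i\xi_j=\xi_l$ of $\Gamma$ by $c=1,\dots,p$. Let $u,v\in\mathbb R^m$ have one coordinate for each variable of $\Gamma$ and two coordinates $c',c''$ for each product. Define a system $\Lambda$:

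- **(U)** the linear equations and bounds of $\Gamma$ for $u$, together with $u_{c'}=1$ and $u_{c''}=u_j$;
- **(V)** the linear equations and bounds of $\Gamma$ for $v$, together with $v_{c'}=v_i+2c$ and $v_{c''}=v_l+2cv_j$;
- **(D)** $u_bv_a-u_av_b=0$, where $(a,b)$ is $(0,i)$ for a variable $\xi_i$, or $(c',c'')$ for a product.

A solution of $\Gamma$ gives a solution of $\Lambda$ with $u_i=v_i=\xi_i$ and all entries in $[1/2,8p]$. Assign *level* $0$ to the variable coordinates and level $c$ to $c',c''$. In this solution, the ratio $v_a/u_a$ is $1$ at level $0$ and $\xi_i+2c$ at level $c$. So it is a strictly increasing function of the level.

Conversely, take an $\eta$-solution of $\Lambda$ with $\eta\le1/4$. Its variable coordinates lie in $[1/4,9/4]$, and (D) gives $|u_i-v_i|\le6\eta$. For a product $c$, put $X=u_i+2c$ and $Y=u_l+2cu_j$. Then $|v_{c'}-X|\le7\eta$ and $|v_{c''}-Y|\le19p\eta$, whence
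$$|u_{c''}v_{c'}-u_jX|\le22p\eta,\qquad|u_{c'}v_{c''}-Y|\le31p\eta.$$
Since $u_jX-Y=u_iu_j-u_l$, the variable coordinates of $u$ form a $60p\eta$-solution of $\Gamma$.

**Step 3. The dataset.** Apply Proposition 4.1 with $h=10p$. Put $T=B+2$ and $K=10^7p^3$. All new points have $x_3=\dots=x_d=0$ and are written $(x_1,x_2,z)$. For an affine function $A(u)=A_0+\langle A_1,u\rangle$, define
$$q_f(j,A)=(A_0,jT,A_1),\qquad q_g(j,A)=(jT,A_0,-A_1).$$
Put $A_*(u)=(u_*-1)/K$, $s_f=(1,1,\mathbf 1)$, $s_g=(1,1,-\mathbf 1)$, and
$$s_a=\big(1,1,(\operatorname{sgn}(\operatorname{level}(a)-\operatorname{level}(b)))_b\big),\qquad\operatorname{sgn}0=0.$$
Write (U) and (V) as inequalities $A\le0$. Let $\mathcal D$ consist of $\mathcal P$ and the following points.

| Point | Label |
|---|---|
| $q_f(1,A)-s_f$ for $A$ in (U), and $q_g(1,A)-s_g$ for $A$ in (V) | $-1$ |
| $q_f(2,A_*)+s_f$ and $q_g(2,A_*)+s_g$ | $+1$ |
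| $q_f(3,0)-s_f$ and $q_g(3,0)-s_g$ | $-1$ |
| $(0,0,\pm e_b/h)-s_a$ for $(a,b)$ in (D) | $-1$ |

Let $\mathcal D'$ also contain $q_f(4,A_*/2)\pm s_f$ with labels $\pm1$. The unit cubes around all new points lie in $Q$.

**Step 4. A solution gives a robust network.** Take the exact solution $(u,v)$ from Step 2. Put $\delta=4^{-2^r}/K$ and
$$f=x_1+\langle u,z\rangle-\delta/2,\qquad g=x_2-\langle v,z\rangle-\delta/2.$$
For $q=q_f(j,A)$, we have $f(q)=A(u)-\delta/2$. This is the maximum of $f$ on the unit cube around $q-s_f$ and its minimum on the one around $q+s_f$. Moreover $g>0$ on these cubes. The same holds with $f,g$ exchanged. Hence $\min(f,g)$ has the correct sign on the cubes of the first three rows.

For the last row, consider $v_af+u_ag$. Its coefficient of $z_b$ is $u_au_b(v_a/u_a-v_b/u_b)$, so its gradient has sign vector $s_a$. Its maximum on the cube is attained at $(0,0,\pm e_b/h)$, and by (D) equals $-(u_a+v_a)\delta/2<0$. Thus $\min(f,g)<0$ on the cube.

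Proposition 4.1(1) now gives a robust memorization of $\mathcal D$ with budget $1$. Since $f(q_f(4,A_*/2))=0$, it also robustly memorizes $\mathcal D'$ with every budget below $1$. In particular, $\lambda_{\mathcal D'}=2$.

**Step 5. Robust networks give a solution.** Suppose that $\mathcal D$ has a robust memorization for every $\mu<1$. Apply Proposition 4.1(2) and let $\mu\to1$. The resulting affine functions are uniformly bounded on $Q$, so a subsequence converges. The limits $f,g$ satisfy $\min(f,g)\ge0$ on the positive unit cubes of the table and $\min(f,g)\le0$ on the negative ones.

Let $u$ and $-v$ be their gradients in $z$, and put $\delta=\max(A_*(u),A_*(v))$. The function $\phi(j)=f(0,jT,0)$ is affine, and
$$f(q_f(j,A))=A(u)+\phi(j).$$
Since $g\ge T-B>0$ at these points, the second and third rows give $\phi(2)\ge-\delta$ and $\phi(3)\le0$. Hence
$$\phi(1)=2\phi(2)-\phi(3)\ge-2\delta,\qquad f(0)=3\phi(2)-2\phi(3)\ge-3\delta.$$
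By the first row, $u$ is a $2\delta$-solution of (U). Symmetrically, $v$ is a $2\delta$-solution of (V), and $g(0)\ge-3\delta$.

The two inequalities for $u_0=1$ give $\delta\ge0$. The upper bounds on $u_*,v_*$ give $K\delta\le1+2\delta$, so $K\delta\le2$. Consequently $1\le u_a+v_a\le h$ and $|u_b+v_b|\le h$ for each pair in (D).

A cube of the last row contains $(0,0,z)$ for $z=\pm e_b/h+te_a$ and all $|t|\le1$. By the preceding bounds, we can choose $t$ with $\langle u+v,z\rangle=0$. At this point both $f$ and $g$ are at least $\langle u,z\rangle-3\delta$. Therefore
$$\pm\frac{u_bv_a-u_av_b}{h(u_a+v_a)}=\langle u,z\rangle\le3\delta.$$
So $(u,v)$ is an $\eta$-solution of $\Lambda$ with $\eta=300p^2\delta$, and $60p\eta\le K\delta/500\le1/50$. Step 2 and (1) yield
$$K\delta\le4^{-2^r}+366p\eta\le4^{-2^r}+K\delta/2.$$
Thus
$$K\delta\le2\cdot4^{-2^r},\tag{2}$$
and $u$ gives a $2^{-2^r}$-solution of $\Gamma$. By the choice of $r$, the original instance is solvable.

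This proves hardness of $\mathrm{RobM}_{\mathbf k}$, using $(\mathcal D,1)$. For $\mathrm{OptM}_{\mathbf k}$, output $\mathcal D'$ if $\lambda_{\mathcal D'}=2$. Otherwise the original instance is unsolvable by Step 4, and we output a fixed negative instance: $P+2$ collinear points with alternating labels. □

### B.3 PROOF OF THEOREM 4.3

Construct $\mathcal D$ as in Appendix B.2 from the empty instance and the given $r$. By Step 4, budget $1$ is achievable, and hence it is achievable with rational parameters.

Take such a network with parameters of at most $b$ bits. Make it generic by perturbing its output bias, which changes no gradient. Step 5 applies without a limit and with strict signs. Thus $A(u)<2\delta$ for both inequalities of $u_0=1$, so $\delta>0$. By (2),
$$0<\max(u_*,v_*)-1\le2\cdot4^{-2^r}.$$
Up to sign, each of $u_*,v_*$ is a ratio of two partial derivatives of an affine piece. Each derivative is a sum of boundedly many products of $D+1$ weights. So the displayed number has $O(b)$ bits, and $b=\Omega(2^r)$.

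For budget $1/2$, the function $\min(f,g)$ of Step 4 has absolute value greater than $1/2$ on the smaller cubes, since shifting $x_1$ and $x_2$ together by $\pm1/2$ preserves its sign. Round $u,v,\delta$ to within $1/(4(m+1)h)$ and apply Proposition 4.1(1). □

### B.4 PROOF OF THEOREM 4.4

**All widths equal to one.** The network is a monotone function of an affine function, and it can equal any affine function on a bounded set. Solve the linear program
$$\mu^*=\max\{\mu:\ \|U\|_1\le1,\ y_i(\langle U,x_i\rangle+b)\ge\mu\text{ for all }i\}.$$
The three problems ask, respectively, whether $\mu^*>0$, $\mu^*>\mu$, and $\mu^*=\lambda_{\mathcal D}/2>0$.

**Membership in NP.** Consider a system $A(\theta)w\ge b(\theta)$ whose entries are polynomials of bounded degree in boundedly many variables $\theta$. If it is feasible for some $\theta$, a minimal face contains a solution $w_J=A_{IJ}^{-1}b_I$, $w_{J^c}=0$, for a nonsingular, possibly empty, submatrix $A_{IJ}$. Guess $I,J$. By Cramer's rule, the validity of this solution is a condition on polynomials in $\theta$, computable in polynomial time by interpolation. So (F2) applies.

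For $\mathrm{Mem}_{\mathbf k}$, guess the activation pattern of each data point. Let $w$ contain the parameters of the first layer, and let $\theta$ contain the other parameters and a positive margin. The constraints have the required form.

If $k_1=1$, write $\mathcal F(x)=\varphi(\langle U,x\rangle+b)$. Guess the sign vector $s$ of $U$ and impose it by linear inequalities. The image of a cube is then the interval with endpoints $\langle U,x_i\pm\mu s\rangle+b$.

The set $\{\varphi\ne0\}$ has boundedly many components. So robustness means that each image lies in one of boundedly many closed intervals on which $\varphi$ has the required sign. Guess this assignment. Let $w=(U,b)$, and put $\mu$, the endpoints of these intervals and the parameters of $\varphi$ into $\theta$. The sign conditions on $\varphi$ form a first-order formula of bounded size, so $\mathrm{RobM}_{\mathbf k}\in\mathrm{NP}$. There are finitely many guesses, so $\mathrm{OptM}_{\mathbf k}$ holds exactly when one guess permits budgets arbitrarily close to $\lambda_{\mathcal D}/2>0$. This too is decided by (F2).

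**Hardness for $k_1\ge2$.** We insert the gadget of Blum & Rivest (1992) into Proposition 4.1 with $h=2m$. The NP-complete problem SET SPLITTING asks for a two-coloring of $\{1,\dots,m\}$ in which no given set $S$ is monochromatic (Garey & Johnson, 1979). Add to $\mathcal P$ points with $x_1=\dots=x_d=0$: label $z=0$ and each $z=\sum_{i\in S}e_i$ by $+1$, and each $z=e_i$ by $-1$.

Given a coloring, take $f=x_1+1+\langle u,z\rangle$, with $u_i=-2$ on the first color and $u_i=2m$ on the second. Define $g$ using $x_2$ and the opposite colors. Then Proposition 4.1(1) gives a memorization.

Conversely, take $f,g$ from Proposition 4.1(2), and color $i$ according to whether $f(e_i)<0$. If it is not, then $g(e_i)<0$. A set of the first color would have
$$f\Big(\sum_{i\in S}e_i\Big)=\sum_{i\in S}f(e_i)-(|S|-1)f(0)<0,$$
a contradiction. The same argument with $g$ handles the second color.

**Hardness for $k_1=1$ and some $k_l\ge2$.** We reduce from PARTITION: given $a\in\mathbb N^m$, is $\langle w,a\rangle=0$ for some $w\in\{-1,1\}^m$ (Garey & Johnson, 1979)?

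Choose a generic rational univariate $\varphi\in\mathbf H_{\mathbf k}$ with the largest possible number of zeros $\tau_1<\dots<\tau_M$. It changes sign at each zero. The architecture computes $|t|-1$ on $[-2,2]$, so $M\ge2$. Normalize $\tau_1=-1$ and $\tau_2=1$.

Let $\Pi(z,\theta)$ consist of the points $(\tau_i\pm\theta,z)$, labeled by the sign of $\varphi(\tau_i\pm\theta)$. Take $\epsilon=c/(1+\|a\|_1)$ for a small constant $c$. The dataset consists of
$$\Pi(0,\epsilon^2),\qquad\Pi(a,\epsilon^2),\qquad\Pi(\epsilon e_j,\epsilon+2\epsilon^2),$$
and the points $(0,e_j)$ with label $-\operatorname{sgn}\varphi(0)$, for $1\le j\le m$.

A partition $w$ gives the memorization $\varphi(x_1+(1+\epsilon)\langle w,z\rangle)$. On the data, its argument is at distance at least $\epsilon^2$ from every zero.

Conversely, a memorization depends on $x_1$, so we can write it as $\varphi'(x_1+\langle u,z\rangle)$ with $\varphi'$ generic and rational. By maximality and $\Pi(0,\epsilon^2)$, the function $\varphi'$ has exactly $M$ zeros, the $i$-th within $\epsilon^2$ of $\tau_i$. Matching the zeros in order shows that $\Pi(z,\theta)$ forces $|\langle u,z\rangle|\le\theta+\epsilon^2$. Together with the points $(0,e_j)$, this gives
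$$|\langle u,a\rangle|\le2\epsilon^2,\qquad1-\epsilon^2\le|u_j|\le1+3\epsilon.$$
The integer $\langle\operatorname{sgn}u,a\rangle$ therefore has absolute value less than $1$, and is zero.

For the robust problems, apply the invertible map $(x_1,z)\mapsto(x_1-2\sum_jz_j,z)$ to the data. In the network given by a partition, all input weights of the argument now lie in $(0,4)$. So it is robust with budget $\mu=\epsilon^2/(4m+2)$, which proves hardness of $\mathrm{RobM}_{\mathbf k}$.

For $\mathrm{OptM}_{\mathbf k}$, add the points $(1,0)\pm\mu\mathbf 1$, labeled by the signs of $\varphi$ on the two sides of $1$. If a partition exists, every budget below $\mu$ is achievable and the separation is $2\mu$. If the separation differs from $2\mu$, output a fixed negative instance. □

## C PROOFS FOR SECTION 5

### C.1 A LEMMA

Since $2\sigma(t)=t+|t|$, every network in $\mathbf H_{(k)}$ can be written as
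$$\mathcal F=\psi_0+\sum_{j=1}^k\tau_j'|\psi_j|,\qquad\tau_j'\in\{-1,1\},\quad\psi_j\text{ affine}.\tag{3}$$

**Lemma C.1.** *Let $S=\sum_{j=1}^k\tau_j\sigma(x_j)$ on $\mathbb R^n$, where $\tau\in\{-1,1\}^k$ has at least five entries of each sign. There is $C=2^{\mathrm{poly}(n)}$ such that, for rational $0<\epsilon\le1/C$, one can compute in polynomial time a set $X$ with $|S|\ge\epsilon/4$ on $X$ and the following property.*

*If (3) has the sign of $S$ on $X$, then after a positive scaling, a renumbering and sign changes of $\psi_1,\dots,\psi_k$, we have $\tau_j'=\tau_j$, and all coefficients of $\psi_j-x_j$ and $\psi_0-\sum_j\tau_jx_j$ are at most $C\epsilon$ in absolute value. For one prescribed $j$, the coefficient of $x_j$ in $\psi_0$ can be made exactly $\tau_j$.*

*Proof.* Take $j\le k$ and $a,b\ne j$ with $\tau_a=1$ and $\tau_b=-1$. Choose $nk$ *base points* on a moment curve in
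$$\{x_j=0,\ x_a=x_b\ge1,\ x_i\le-1\text{ for the other }i\le k\},$$
any $n-1$ of them affinely independent. For each base point $q$, put into $X$ the three points
$$q-\tau_j\tfrac{\epsilon}{4}e_a+t\big(e_j-\tfrac{\tau_j}{2}e_a\big),\qquad t\in\{-\epsilon,0,\epsilon\}.$$
They lie within $\epsilon$ of $q$, and the values $S=\tau_j(|t|/2-\epsilon/4)$ alternate in sign. Do this for all $j,a,b$, and add one point $e_a$ with $\tau_a=1$.

The network $\mathcal F$ is not affine on the segment of any triple, so some nonconstant $\psi_i$, $i\ge1$, vanishes there. For each $j,a,b$, one $\psi_i$ does so for at least $n-1$ base points. For fixed $j$, there are at least $4(k/2-1)>k$ pairs $(a,b)$, so two pairs share this $\psi_i$. Their base points together span $\{x_j=0\}$.

By Lemma A.1, $\psi_i$ is a multiple of a function $\phi_j$ with coefficients within $2^{\mathrm{poly}(n)}\epsilon$ of those of $x_j$. Different $j$ require different $i$, so
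$$\mathcal F=\psi_0+\sum_jc_j|\phi_j|.$$
Scale the vector formed by the $c_j$ and the coefficients of $\psi_0$ to have norm $1$. Since $\mathcal F$ has a zero within $\epsilon$ of each base point, $\widetilde{\mathcal F}=\psi_0+\sum_jc_j|x_j|$ has absolute value at most $2^{\mathrm{poly}(n)}\epsilon$ at all base points.

We claim that a function of this last form vanishing at all base points is a multiple of $S$. Write it as $\phi_0+2\sum_jc_j\sigma(x_j)$ with $\phi_0$ affine. For fixed $(a,b)$ and varying $j$, the base points span $\{x_a=x_b\}$, so $\phi_0+2c_ax_a+2c_bx_b$ is a multiple of $x_a-x_b$. Two disjoint pairs give $\phi_0=0$. Then $c_a=-c_b$ for all pairs, proving the claim.

By Lemma A.1, a multiple of the coefficient vector of $\widetilde{\mathcal F}$ is within $2^{\mathrm{poly}(n)}\epsilon$ of that of $2S$, with one prescribed entry exact. The multiplier is positive because $\mathcal F(e_a)>0$ and $S(e_a)=1$. The assertions follow. □

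### C.2 PROOF OF THEOREM 5.1

**Step 1. Encoding a formula.** Let $\Phi(y,z)$ be a CNF with at most three distinct variables per clause. It is $\Sigma_2^p$-complete to decide whether $\Phi(w,\cdot)$ is unsatisfiable for some $w$ (Stockmeyer, 1976). Call $w$ *good* if both $\Phi(w,\cdot)$ and $\Phi(-w,\cdot)$ are unsatisfiable. After adding a new $y$-variable as a unit clause, the question is whether a good $w$ exists.

Pad so that $y,z\in\{-1,1\}^m$, and regard literals as the functions $\pm y_i,\pm z_i$. On $[-1,1]^{2m}$, define
$$E_w=(m-|\langle w,y\rangle|)+\sum_i(1-|z_i|)+\sum_{\text{clauses }c}\sigma\Big(1-\sum_{l\in c}(1+l)\Big).$$
All terms are nonnegative. If $w$ is not good, then $\min E_w=0$. If $w$ is good, then $E_w\ge1/8$. Indeed, a point with $E_w<1/8$ is within $1/8$ of a Boolean point $(\pm w,z')$, and a clause falsified there would contribute more than $5/8$.

Using $|t|=\sigma(t)+\sigma(-t)$, write $E_w-2m=\sum_{j=1}^k\tau_j\sigma(L_j)$ with $\tau_j=\pm1$. Only $L_1=\langle w,y\rangle$ and $L_2=-L_1$ depend on $w$. Include five terms of each sign with $L_j=0$, and fix two of them with $\tau_a=1$ and $\tau_b=-1$.

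Introduce coordinates $s_2,\dots,s_k$, write $s_1=s_2$, and put
$$\eta=\frac1{100k},\qquad\ell_j=\eta s_j+L_j,\qquad\mathcal F_w=\sum_j\tau_j\sigma(\ell_j).$$
The input dimension is $n=2m+k-1$. Each $\ell_j$ is $(m+4)$-Lipschitz. Since $\mathcal F_w=\mathcal F_{-w}$, we assume $w_1=1$.

Let $Y_i$ be the subspace on which all $y$-coordinates except $y_i$ vanish. The functions $\ell_1,\dots,\ell_k$, taken with $w_i=1$, together with $z$ form affine coordinates on $Y_i$. In these coordinates, every $\mathcal F_w$ restricts to the function $S$ of Lemma C.1.

**Step 2. The dataset.** Take $C$ from Lemma C.1, and put
$$B=8k(m+4)C+2(k+m),\qquad T=B+m+4.$$
The dataset has three groups.

1. For each $i$, take the points of $Y_i$ with coordinates in $RX$, where $R=8k(m+4)/\epsilon$. Label them by the sign of $S$.
2. For $J=\{a,b\}$ and each $J=\{a,b,j\}$, take two points of $Y_1$ with $z=0$, $\ell_i=-T$ for $i\notin J$, and $\ell_i\ge T$ for $i\in J$. On their unit cubes $\mathcal F_w$ is affine, and the $L_1$ norm of its gradient does not depend on $w$. Choose $\ell_a-\ell_b$ so that $\min\mathcal F_w=\eta$ on the first cube and $\max\mathcal F_w=-\eta$ on the second. Label the points $+1$ and $-1$.
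3. Take the point with $\eta s_a=T+2m-1/16$, $\eta s_b=T$ and all other coordinates zero. Label it $+1$.

The unit cubes of groups 2 and 3 lie in a box $[-T',T']^n$ that does not depend on $\epsilon$. Put $C'=2(k+m)C$, and choose $\epsilon=\eta/(4(k+1)nT'C')$. All numbers have polynomial bit length.

**Step 3. A good vector gives a robust network.** At points of group 1, we have $|\mathcal F_w|\ge R\epsilon/4=2k(m+4)$, which exceeds its Lipschitz constant. So every $\mathcal F_w$ is robust on groups 1 and 2. On the last cube,
$$|\mathcal F_w-(E_w-1/16)|\le k\eta=1/100.\tag{4}$$
If $w$ is good, then $\mathcal F_w>0$ there.

**Step 4. A robust network gives a good vector.** Let $\mathcal F$ be a robust memorization, written as in (3). Apply Lemma C.1 on each $Y_i$. The positive scalings can be taken equal, by requiring the coefficient of $s_a$ in $\psi_0$ to be $\eta$.

Undo the dilation by $R$ and the change of coordinates. On $Y_i$, the functions $\psi_j$ approximate $\ell_j$, and $\psi_0$ approximates $\sum_j\tau_j\ell_j$. The errors are at most $C'\epsilon<\eta/2$ in the linear coefficients and at most $B$ in the constant terms.

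The coefficients of the $s$-coordinates are common to all $Y_i$. Hence the signs and numberings given by the lemma agree, except that indices $1$ and $2$ may be exchanged. Use the numbering from $Y_1$. Let $w_i=-1$ if the exchange occurs on $Y_i$, and $w_i=1$ otherwise.

Every coefficient appears on some $Y_i$. So, by the choice of $\epsilon$, the function $\mathcal F/2$ is within $\eta$ on $[-T',T']^n$ of
$$\mathcal F^*=\beta_0+\sum_{j=1}^k\tau_j\sigma(\ell_j+\beta_j),$$
for some constants with $|\beta_j|\le B$ when $j\ge1$.

On the two cubes belonging to $J$, the difference $\mathcal F^*-\mathcal F_w$ is the constant $\beta_0+\sum_{i\in J}\tau_i\beta_i$. Robustness bounds its absolute value by $2\eta$. Therefore
$$|\beta_0+\beta_a-\beta_b|\le2\eta,\qquad|\beta_j|\le4\eta\quad(j\ne0,a,b).$$
Neurons $a,b$ are active on the last cube, so $|\mathcal F/2-\mathcal F_w|\le4k\eta=4/100$ there. Since $\mathcal F>0$ on this cube, (4) gives $E_w>1/16-5/100>0$ throughout $[-1,1]^{2m}$. Hence $w$ is good. □
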